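# Batch Multi-Fidelity Causal Discovery without the Independence Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how to choose a batch of interventions under a budget when cheap but biased oracles are available alongside the real causal model. Experiments that share a bias are dependent given the real model, so their information gain is not submodular. Zhang, Li, Chen and Xie handle this by constraining the experiments to be nearly independent. Their greedy guarantee has the factor $1-\mathrm e^{-1/B_\lambda}$, where $B_\lambda$ is the largest cost ratio, and an additive loss that grows linearly with the batch size.

We remove the constraint, the additive loss and the cost ratio for oracles with a Gaussian discrepancy. After a small part of the batch is reserved for calibration, the greedy method attains $1-1/\mathrm e-o(1)$ times the optimum as the budget grows. The prior on the real graph and mechanisms is arbitrary. The discrepancy may depend on the values of parent variables, provided some batch excites all its directions. If it depends only on the experiment and has bounded dimension, we obtain $1-1/\mathrm e-\delta$ for every budget. For $n$ unit-cost direct readouts with a discrepancy of dimension $r<n$, we obtain a ratio of order $1-r/n$, and this order is optimal under the Small-Set Expansion Hypothesis.

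## 1 Introduction

Active causal discovery uses interventions to learn a causal model that observations alone cannot identify. Interventions are costly and are often run in batches, so a central task is to find the most informative batch within a budget. With a single oracle, the samples are independent given the model. The mutual information is then submodular, and greedy selection attains $1-1/\mathrm e$ times the optimum [2, 3, 4].

Zhang et al. [1] extend this task to several oracles of different costs and fidelities, and point out that submodularity is lost. Their main result [1, Theorem 4] concerns a non-decreasing objective $f$ whose marginal gains increase by at most $\epsilon$ when the batch is enlarged, which they call $\epsilon$-submodular. For a greedy batch $S$ and an optimal batch $O$, both of $n$ experiments, it gives

$$f(S)\ge \big(1-\mathrm e^{-1/B_\lambda}\big)f(O)-\frac{\epsilon}{B_\lambda}\sum_{i=1}^n\Big(1-\frac1{B_\lambda n}\Big)^{i-1}. \tag{1}$$

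To make $\epsilon$ small, they fit their model subject to a constraint on the dependence between experiments.

This guarantee has three weaknesses. First, the factor is about $0.06$ for the costs $2,8,32$ used in [1]. Second, the additive loss has order $n\epsilon/B_\lambda$, whereas information usually grows sublinearly in $n$. Third, two runs of a strongly biased simulator really are dependent, so the constraint excludes the correct model. For submodular objectives the first weakness has a classical remedy [5]. The other two are harder, because an experiment that is useless alone may cancel the bias of another.

We show that this synergy is controlled by the uncertainty that would remain about the bias if the real model were known. That uncertainty can be reduced cheaply, without learning the real model or the bias itself. We therefore reserve a few experiments for calibration and select the rest greedily. The whole batch is still fixed before any outcome is seen.

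Our contributions are as follows. (1) We prove a sharp multiplicative replacement for submodularity, valid for arbitrary priors and nonlinear mechanisms under a Gaussian discrepancy. (2) We use it to approach the optimal factor $1-1/\mathrm e$ with no independence constraint and no additive loss. (3) We show that unknown simulator graphs cost at most their entropy, whatever the batch size. (4) For direct readouts, we determine up to a constant how the best ratio depends on the dimension of the discrepancy, assuming the Small-Set Expansion Hypothesis.

## 2 Preliminaries

### 2.1 Batch Intervention with Multiple Fidelities

There are $M$ oracles with costs $0<\lambda_1\le\dots\le\lambda_M$. The last is the real structural causal model. Its graph and parameters form the target $\theta$, written $\phi_M$ in [1]. An experiment $e$ consists of an intervention and a fidelity, and has cost $\lambda_e$. There are $N$ candidates, each affordable within the budget $C$.

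A batch $S$ is a multiset of experiments. Each run produces a fresh sample, and $S+O$ denotes the multiset sum. With $x_S$ the samples and $\lambda(S)$ the total cost, put

$$f(S)=I(\theta;x_S),\qquad f(O\mid S)=f(S+O)-f(S),\qquad \mathrm{OPT}=\max_{\lambda(S)\le C}f(S).$$

Conditioning on earlier data is implicit, and logarithms are natural. As in the analysis of [1], we assume that $f$ can be evaluated. A feasible batch has at most $n=\lfloor C/\lambda_1\rfloor$ runs. We write $\lambda_{\max}$ for the largest candidate cost and $\lambda_{\rm low}$ for the largest cost below fidelity $M$.

### 2.2 Gaussian Discrepancy Models

**Definition 1** (Gaussian discrepancy). The target $\theta$ has an arbitrary prior. A vector $\eta\sim\mathcal N(0,I_r)$ is independent of $\theta$, and all runs are independent given $(\theta,\eta)$. A run at fidelity $M$ has any law $P_e(\cdot\mid\theta)$ with $I(\theta;x_e)<\infty$. A run at a lower fidelity generates its coordinates in a known order by

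$$x_t=g_{e,t}(\theta,x_{<t})+b_{e,t}(x_{<t})^\top\eta+z_t. \tag{2}$$

The $z_t$ are fresh standard normal variables, the terms $g_{e,t}$ have finite second moments, and the functions $b_{e,t}$ are bounded.

Known noise levels are normalized to one by rescaling. Let $B_e(x)$ be the *loading matrix* with rows $b_{e,t}^\top$, and put $B_e=0$ at fidelity $M$. The size of the discrepancy is $\ell=\sup_{e,x}\|B_e(x)\|^2$, in operator norm. The model has **fixed loadings** if no $B_e$ depends on $x$. It is **direct** if, in addition, no $g_{e,t}$ depends on $x$.

Each of the three classes has a natural example.

- **Cascaded weights.** Take additive noise models whose mechanisms are linear combinations of bounded features of the parents. Link the weights of successive oracles by a Gaussian chain, as in [1]. The lower-fidelity weights are then an affine function of the real weights plus an independent Gaussian vector. This gives (2) when the simulators' graphs and noise levels are known. The real graph remains unknown.
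- **Biased equations.** A simulator follows arbitrary nonlinear mechanisms determined by $\theta$, in a known order. Each equation has a Gaussian offset that depends on the experiment. This model has fixed loadings.
- **Biased readouts.** A simulator reports the mean interventional response plus a Gaussian bias and noise, in the style of [6]. This model is direct, and the causal order may be unknown.

### 2.3 Leverage

For an outcome $\xi$ of a batch $S$, define

$$Q_S=I_r+\sum_{i\in S}B_i(\xi_i)^\top B_i(\xi_i),\qquad \ell_e(\xi)=\sup_x\big\|B_e(x)Q_S^{-1}B_e(x)^\top\big\|.$$

The matrix $Q_S$ is the precision of $\eta$ given $\theta$ and $\xi$. We call $\ell_e(\xi)$ the *leverage* of $e$. It is at most $\ell$ and cannot increase when runs are added. With fixed loadings it does not depend on the outcome, and we write $\ell_e(S)$.

## 3 The Calibrated Greedy Method

We first explain why both the hypothesis and the algorithm behind (1) must change. We then give the new inequality and the main theorem, and finally treat discrepancies of large dimension. The proofs are in the appendix.

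### 3.1 Obstacles to a Multiplicative Guarantee

**$\epsilon$-submodularity is too weak.** Take unit costs and hide a set $O$ of $n$ candidates. Let $f(S)=\epsilon$ if $S$ contains $O$ or has more than $n$ distinct members, and let $f(S)=0$ otherwise. All marginal gains lie in $[0,\epsilon]$, so $f$ is $\epsilon$-submodular. Yet finding a feasible batch of positive value is an unstructured search among $\binom Nn$ sets. Removing the additive term therefore requires a different hypothesis.

**Pairwise independence does not give the stated $\epsilon$.** Let $\theta,\eta$ be independent standard normal scalars, and consider

$$x_a=a\tau\theta+\sqrt\ell\,\eta+z,\qquad a\in\{-1,0,1\}. \tag{3}$$

Put $\rho=\ell/(1+\ell)$. Given $\theta$, any two runs have mutual information $\epsilon=-\frac12\ln(1-\rho^2)$. After $k$ runs of $x_0$, the gain of $x_1$ is

$$\tfrac12\ln\Big(1+\frac{\tau^2}{1+\ell/(1+k\ell)}\Big).$$

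As $k,\tau\to\infty$, its excess over the gain at $k=0$ tends to $-\frac12\ln(1-\rho)>\epsilon$. Thus the implication from pairwise $\epsilon$-independence to $\epsilon$-submodularity in [1, Theorem 3] fails. The effects of several earlier runs add up.

**Uncalibrated greedy selection can fail at arbitrarily large budgets.** Add to (3) a real experiment $x=\tau'\theta+z$ with $\tau'^2=2\tau^2/(1+\ell)$. Take unit costs and even $n$. The greedy method always selects the real experiment and obtains $\frac12\ln(1+n\tau'^2)$. Splitting the batch equally between $x_1$ and $x_{-1}$ gives $\frac12\ln(1+n\tau^2)$. The ratio tends to $2/(1+\ell)$ as $\tau\to0$, although $r=1$.

### 3.2 An Inequality for Adding Experiments

**Theorem 1.** *In a Gaussian discrepancy model, for all batches $S,O$ and almost every outcome $\xi$ of $S$,*

$$I(\theta;x_O\mid x_S=\xi)\le\sum_{o\in O}\big(1+\ell_o(\xi)\big)\,I(\theta;x_o\mid x_S=\xi).$$

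*In particular, with fixed loadings,*

$$f(O\mid S)\le\sum_{o\in O}\big(1+\ell_o(S)\big)f(o\mid S). \tag{4}$$

The coefficients do not depend on the prior of $\theta$ or on the functions $g_{e,t}$. They are sharp: in (3), take $S=\emptyset$, $O=\{x_1,x_{-1}\}$ and $\tau\to0$.

### 3.3 Calibration and the Main Guarantee

**The greedy stage.** Start from a calibration batch $Y$. While some experiment fits the remaining budget, add one that maximizes

$$w_e(S)\,f(e\mid S)/\lambda_e \tag{5}$$

among those that fit. The rule of [1] is the case $Y=\emptyset$ and $w\equiv1$.

**Calibration by repetition.** For general loadings, $Y$ consists of copies of a batch that probes every direction of the discrepancy.

**Definition 2** (Exciting batch). For $\nu>0$, a batch $Z$ is $\nu$-exciting if, almost surely,

$$\mathbb E\Big[\sum_{e\in Z}B_e(x_e)^\top B_e(x_e)\,\Big|\,\theta,\eta\Big]\succeq\nu I_r.$$

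For example, consider cascaded weights with trigonometric features of a common period. Delete the directions of $\eta$ on which no experiment depends, and let $Z$ contain one observational run per simulator. A wrapped unit Gaussian has a positive lower bound on its density, whatever its mean. Hence each sample, reduced modulo the period, has a density bounded below uniformly in $(\theta,\eta)$, and $Z$ is exciting.

**Calibration by determinant.** For fixed loadings and $r\ge1$, start with any $2r$ lower-fidelity runs. While some $e$ satisfies $\det Q_{Y+e}>2\det Q_Y$, add $e$ and delete the run whose removal leaves the largest determinant. This takes $O(r^2\ln(2+2r\ell))$ exchanges and no evaluations of $f$.

**Theorem 2** (Main theorem). *Consider a Gaussian discrepancy model with arbitrary costs.*

*(a) Let $Z$ be $\nu$-exciting, let $R=|Z|\ell/\nu$, and let $m\ge1$ be an integer. Rule (5) with $w\equiv1$, started from $m+1$ copies of $Z$, gives*

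$$f(S)\ge\Big(1-\frac1{\mathrm e}-\frac{\lambda_{\max}+(m+1)\lambda(Z)}{C}-\frac{2R}{m}-\sigma\Big)\mathrm{OPT},$$

*where $\sigma=r\,n(n+1)\,\ell(1+\ell)\exp(-m/(8R))$.*

*(b) Suppose the loadings are fixed, and let $\kappa=r\lambda_{\rm low}/C>0$. Rule (5) with $w_e(S)=1+\ell_e(S)$, started from the determinant calibration, gives*

$$f(S)\ge\Big(1-\frac1{\mathrm e}-\frac{\lambda_{\max}}C-2\kappa-\kappa\ln\big(1+1/\kappa\big)\Big)\mathrm{OPT}.$$

*(c) Suppose the loadings are fixed. For every budget and every $\delta\in(0,\frac12]$, a deterministic algorithm using $nN^{O((r+1)/\delta)}$ evaluations finds a feasible batch with*

$$f(S)\ge(1-1/\mathrm e-2\delta)\,\mathrm{OPT}.$$

Parts (a) and (b) use $O(nN)$ evaluations, as does the method of [1]. If the calibration batch does not fit, their factors are negative and the empty batch suffices.

In (a), the choice $m=\lceil\sqrt C\rceil$ gives $1-1/\mathrm e-O(C^{-1/2})$. This is uniform in the prior, the functions $g_{e,t}$ and the number of candidates. Scaling the discrepancy leaves $R$ unchanged, so its size affects the required $m$ only logarithmically. The ratios in (b) and (c) do not depend on its size at all. Every part compares with the best feasible batch of any length.

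Part (a) also extends to simulators whose graphs are unknown.

**Corollary 1.** *Let $s$ be a finite random variable, such as the tuple of simulator graphs. Suppose that, given each value of $s$, the model satisfies Definition 1 with dimension at most $r$ and size at most $\ell$, and $Z$ is $\nu$-exciting. Run the algorithm of Theorem 2(a) on $I(\theta;x_S\mid s)$, and let $\alpha$ be the factor stated there. Then*

$$f(S)\ge\alpha\,\mathrm{OPT}-H(s).$$

Unlike the loss in (1), the entropy $H(s)$ does not grow with the batch.

### 3.4 Discrepancies of Large Dimension

Theorem 2(b) is useful when $\kappa$ is small. For direct models with unit costs and budget $n$, we can cover the whole range $\kappa=r/n<1$. Calibrate by determinant and take $n$ weighted greedy steps, ignoring the budget. Then delete $2r$ runs one at a time, always choosing the run whose removal loses the least information.

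**Theorem 3.** *For a direct model with unit costs and $0<\kappa=r/n<1$, this procedure returns $n$ experiments with*

$$f(S)\ge\frac{1-\kappa}{1+\kappa}\Big(1-\exp\big(-(1+1/\kappa)^{-\kappa}\big)\Big)\mathrm{OPT}\ \ge\ 0.19\,(1-\kappa)\,\mathrm{OPT}.$$

The first factor tends to $1-1/\mathrm e$ as $\kappa\to0$. Both this limit and the linear decay at $\kappa=1$ are best possible.

**Theorem 4.** *Take unit costs and fix $\delta>0$.*

*(a) The ratio $1-1/\mathrm e+\delta$ is NP-hard to attain, even with no discrepancy.*

*(b) For direct models with $r=n$, even the ratio $2^{-N}$ is NP-hard to attain.*

*(c) Under the Small-Set Expansion Hypothesis, for each rational $\kappa\in(0,1)$ the ratio $1-\kappa+\delta$ is NP-hard to attain for direct models with $r=\kappa n$.*

## 4 Related Works

**Batch and Multi-fidelity Design.** The greedy guarantees in [2, 3, 4] rest on conditional independence given the target. Li et al. [7] analyze a cost-weighted greedy rule for multi-fidelity batches by treating the objective as submodular. Song et al. [8] use a similar rule with additive Gaussian discrepancies and prove regret bounds for optimization. The closest work is [1], whose objective and greedy rule we adopt.

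**Non-submodular Information Gain.** Additive relaxations of submodularity appear in Krause and Cevher [9]. Multiplicative ones are due to Das and Kempe [10], and (4) is a weighted form of their submodularity ratio. Jagalur-Mohan and Marzouk [11] bound that ratio spectrally for linear Gaussian problems with correlated noise. Doumbouya et al. [12] allow nonlinear models and nuisance parameters, and obtain additive quasi-optimality bounds. To our knowledge, no earlier work gives a multiplicative guarantee approaching $1-1/\mathrm e$ for arbitrary priors and large discrepancies.

**Techniques.** Our calibration is Fedorov's exchange method, analyzed along the lines of Madan et al. [13]. The bound on accumulated leverage is an elliptical potential argument [14]. Reducing dependence by conditioning on a few variables is familiar from correlation rounding [15], and guessing part of the optimum is standard under a budget [5]. A factor similar to $1-r/n$ occurs in A-optimal design [16]. Our reductions use Khachiyan's Vandermonde construction [17], the link between expansion and rank found by Hardt and Moitra [18], and the projection of Gabizon and Raz [19].

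## 5 Conclusion

This paper shows that multi-fidelity experiments need not be nearly independent for greedy batch design to work. Under a Gaussian discrepancy, leverage bounds their synergy multiplicatively, and a short calibration makes the leverage small.

Several questions remain. It would be useful to treat discrepancies that are nonlinear in $\eta$, and to decide when the entropy loss in Corollary 1 can be removed. The exact best ratio for a fixed $\kappa\in(0,1)$ is also open.

# Appendix

## A Proof of Theorem 1

We use the variational bound $I(U;V)\le\mathbb E\,\mathrm{KL}(P_{V\mid U}\|P')$, valid for every fixed law $P'$. Conditioning on $x_S=\xi$ is abbreviated to conditioning on $\xi$.

### A.1 Conditioning on a Batch

**Lemma 1.** *Stack the lower-fidelity runs of $S$ into vectors $x,g$ and a matrix $B$. Put $Q=Q_S$ and $\bar\eta=Q^{-1}B^\top(x-g)$.*

*(i) Given $\xi$, further runs follow a Gaussian discrepancy model with loadings $B_eQ^{-1/2}$.*

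*(ii) For every vector $\hat g$ determined by $\xi$,*

$$I(\theta;\eta\mid\xi)\le\tfrac12\,\mathbb E\big[(g-\hat g)^\top BQ^{-1}B^\top(g-\hat g)\,\big|\,\xi\big].$$

*Proof.* Once $\theta$ and $\xi$ are fixed, so are $x$, $g$ and $B$. The density of $\eta$ is then proportional to $\exp(-\frac12|\eta|^2-\frac12|x-g-B\eta|^2)$, so its law is $\mathcal N(\bar\eta,Q^{-1})$.

The matrix $Q$ depends on $\xi$ but not on $\theta$. Given $\xi$, the vector $\eta'=Q^{1/2}(\eta-\bar\eta)$ is standard normal and independent of $\theta$. Substitute $\eta=\bar\eta+Q^{-1/2}\eta'$ in (2), and absorb $b_{e,t}^\top\bar\eta$ into $g_{e,t}$. Second moments remain finite for almost every $\xi$. This proves (i).

For (ii), apply the variational bound with $P'=\mathcal N(Q^{-1}B^\top(x-\hat g),Q^{-1})$. ∎

Part (i) also shows that conditioning on earlier data preserves Definition 1.

### A.2 The Value of Knowing the Discrepancy

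**Lemma 2.** *If a run $x$ of experiment $e$ has $\sup_x\|B_e(x)\|^2\le a$, then*

$$I(\theta;x\mid\eta)\le(1+a)\,I(\theta;x).$$

*At a lower fidelity, also $\mathbb E|g-\mathbb E[g\mid x]|^2\le2(1+a)\,I(\theta;x)$.*

*Proof.* At fidelity $M$, the vector $\eta$ is independent of $(\theta,x)$, and the claim is immediate. Otherwise write $B=B_e(x)$, take the Cholesky factorization $K=I+BB^\top=LL^\top$, and put

$$h=L^{-1}g,\qquad v=L^{-1}(x-g).$$

The leading $t\times t$ blocks of $K$, $L$ and $L^{-1}$ depend only on $x_{<t}$. Hence $h_t$ is a function of $(\theta,x_{<t})$.

Let $\varphi$ be the standard normal density. Integrating out $\eta$ at a fixed $x_{\le t}$ gives

$$p(x_{\le t}\mid\theta)=\prod_{j\le t}\varphi(v_j)/L_{jj}.$$

Since $v_t$ is affine in $x_t$ with slope $1/L_{tt}$, it is standard normal and independent of $(\theta,x_{<t})$. Given $x_{<t}$, observing $x_t$ is equivalent to observing $(L^{-1}x)_t=h_t+v_t$.

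For a square-integrable scalar $U$ and an independent standard normal $V$, the I-MMSE identity [20] states that

$$I(U;U+V)=\tfrac12\int_0^1\mathbb E\operatorname{Var}(U\mid\sqrt u\,U+V)\,du.$$

The integrand is non-increasing, so it is at least its value at $u=1$. The chain rule and the law of total variance now give

$$I(\theta;x)\ge\tfrac12\sum_t\mathbb E\operatorname{Var}(h_t\mid x_{\le t})\ge\tfrac12\,\mathbb E|\Delta|^2,\qquad \Delta=h-\mathbb E[h\mid x]. \tag{6}$$

We have $g-\mathbb E[g\mid x]=L\Delta$ and $\|L\|^2\le1+a$. This proves the second claim.

For the first, apply Lemma 1(ii) with $\hat g=\mathbb E[g\mid x]$. Since $BQ^{-1}B^\top=I-K^{-1}$,

$$I(\theta;\eta\mid x)\le\tfrac12\,\mathbb E\big[\Delta^\top(L^\top L-I)\Delta\big].$$

The matrix $L^\top L-I$ has the same eigenvalues as $BB^\top$. By (6), the right side is at most $a\,I(\theta;x)$. Finally, independence of $\theta$ and $\eta$ gives $I(\theta;x\mid\eta)=I(\theta;x)+I(\theta;\eta\mid x)$. ∎

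### A.3 Completing the Proof

By Lemma 1(i), it suffices to treat $S=\emptyset$. Then

$$I(\theta;x_O)\le I(\theta;x_O\mid\eta)\le\sum_{o\in O}I(\theta;x_o\mid\eta).$$

The first inequality holds because $\eta$ is independent of $\theta$. The second holds because the runs are independent given $(\theta,\eta)$. Apply Lemma 2 to each term. ∎

## B Proof of Theorem 2

### B.1 The Greedy Recursion

We need the usual greedy argument in a weighted form.

**Lemma 3.** *Let $\lambda(O)\le C'$ and $S_t=S_{t-1}+e_t$ for $1\le t\le T$. Suppose that at each step*

$$V-f(S_{t-1})\le\sum_{o\in O}w_o(S_{t-1})f(o\mid S_{t-1}),$$

*and that the score (5) of $e_t$ is at least that of every $o\in O$. With $w_t=w_{e_t}(S_{t-1})$,*

$$f(S_T)\ge(1-\mathrm e^{-E})V,\qquad E=\sum_{t=1}^T\frac{\lambda_{e_t}}{w_tC'}.$$

*Proof.* We may assume $V>0$. The hypotheses give $V-f(S_{t-1})\le C'w_tf(e_t\mid S_{t-1})/\lambda_{e_t}$. Step $t$ therefore multiplies the positive part of $V-f$ by at most $\exp(-\lambda_{e_t}/(w_tC'))$. Initially that part is at most $V$. ∎

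In (a) and (b), let $O$ be optimal and take $C'=C$. We apply Lemma 3 to the steps that begin with $\lambda(S)\le C-\lambda_{\max}$. Every candidate fits at these steps, and their total cost is at least $C-\lambda_{\max}-\lambda(Y)$. Later steps cannot decrease $f$. We also use that $E\ge\max(0,1-u)$, with $u\ge0$, implies $1-\mathrm e^{-E}\ge1-1/\mathrm e-u$.

### B.2 Part (a)

The calibration outcomes may fail to reduce the leverage. We must bound the information on that event relative to $\mathrm{OPT}$, which can be arbitrarily small.

**The failure probability.** Consider independent $r\times r$ matrices $0\preceq X_j\preceq bI$ with $\sum_j\mathbb EX_j\succeq\mu I$. The matrix Chernoff bound [21] states that the least eigenvalue of their sum is below $\mu/2$ with probability at most $r\exp(-\mu/(8b))$.

Let $\mathcal B$ be the event that $Q_Y\not\succeq(m\nu/2)I$. Fix a feasible batch $S\supseteq Y$ and a run $i\in S$. There are $m$ copies of $Z$ in $Y$ that do not contain $i$. Given $(\theta,\eta)$, they are independent of each other and of $x_i$. Taking $b=|Z|\ell$ and $\mu=m\nu$ gives

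$$\Pr(\mathcal B\mid\theta,\eta,x_i)\le p:=r\exp(-m/(8R)). \tag{7}$$

In particular, $\Pr(\mathcal B\mid\theta,\eta)\le p$. Outside $\mathcal B$, every leverage is at most $2\ell/(m\nu)\le2R/m$.

**The information on the failure event.** Let $\xi=x_S$. For a fresh run $o$,

$$I(\theta;x_o\mid\xi)\le I(\theta;\eta\mid\xi)+I(\theta;x_o\mid\eta,\xi). \tag{8}$$

For the first term, use Lemma 1(ii) with $\hat g_i=\mathbb E[g_i\mid x_i]$, together with $BQ^{-1}B^\top\preceq I$. The quantity $|g_i-\hat g_i|^2$ is a function of $(\theta,x_i)$. So (7) and Lemma 2 give

$$\mathbb E\big[\mathbf 1_{\mathcal B}\,I(\theta;\eta\mid\xi)\big]\le\frac p2\sum_i\mathbb E|g_i-\hat g_i|^2\le p(1+\ell)\sum_{i\in S}f(i),$$

where the middle sum is over the lower-fidelity runs of $S$.

For the second term, use the variational bound with the prior predictive law $P_{x_o\mid\eta}$. The resulting divergence is a function of $(\theta,\eta)$, so

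$$\mathbb E\big[\mathbf 1_{\mathcal B}\,I(\theta;x_o\mid\eta,\xi)\big]\le\mathbb E\big[\mathbf 1_{\mathcal B}\,\mathrm{KL}(P_{x_o\mid\theta,\eta}\|P_{x_o\mid\eta})\big]\le p\,I(\theta;x_o\mid\eta)\le p(1+\ell)f(o).$$

**The recursion.** Average Theorem 1 over $\xi$. Bound the leverage by $2R/m$ outside $\mathcal B$ and by $\ell$ on $\mathcal B$. With (8) and the last two estimates,

$$f(O\mid S)\le\Big(1+\frac{2R}m\Big)\sum_{o\in O}f(o\mid S)+p\,\ell(1+\ell)\sum_{o\in O}\Big(f(o)+\sum_{i\in S}f(i)\Big). \tag{9}$$

Every single experiment is feasible, and $|O|,|S|\le n$. The last term is therefore at most $\sigma\,\mathrm{OPT}$.

Since $\mathrm{OPT}-f(S)\le f(O\mid S)$, Lemma 3 applies with $V=(1-\sigma)\mathrm{OPT}$ and the constant weight $1+2R/m$. A constant weight does not change the choices in (5). The exponent satisfies

$$E\ge1-\frac{\lambda_{\max}+\lambda(Y)}C-\frac{2R}m,$$

and (a) follows. ∎

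### B.3 Part (b)

**Lemma 4.** *With fixed loadings, every batch $A$ of $k\ge1$ runs contains a run $i$ with $\det Q_{A-i}\ge(1-r/k)\det Q_A$.*

*Proof.* Put $H_i=Q_A^{-1/2}B_i^\top B_iQ_A^{-1/2}$. Then $\sum_iH_i\preceq I_r$, so some $H_i$ has trace at most $r/k$. For this run, $\det Q_{A-i}/\det Q_A=\det(I-H_i)\ge1-\operatorname{tr}H_i$. ∎

By Lemma 4, each calibration exchange multiplies $\det Q_Y$ by more than

$$2\Big(1-\frac r{2r+1}\Big)=1+\frac1{2r+1}.$$

Since $1\le\det Q_Y\le(1+2r\ell)^r$, the stated bound on the number of exchanges follows. A run at fidelity $M$ is never added, so $\lambda(Y)\le2\kappa C$. At termination, $\det(I+B_eQ_Y^{-1}B_e^\top)\le2$ for every $e$, and hence

$$\operatorname{tr}(B_eQ_Y^{-1}B_e^\top)\le1. \tag{10}$$

Let $A$ be any set of greedy steps, identified with their runs. For $t\in A$, we have $Q_{S_{t-1}}\succeq Q_{Y+A_{<t}}$, so

$$w_t\le\det\big(I+B_{e_t}Q_{Y+A_{<t}}^{-1}B_{e_t}^\top\big)=\frac{\det Q_{Y+A_{\le t}}}{\det Q_{Y+A_{<t}}}.$$

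The product of these bounds is the determinant of $Q_Y^{-1/2}Q_{Y+A}Q_Y^{-1/2}$. By (10), this matrix has trace at most $r+|A|$. The AM–GM inequality gives

$$\sum_{t\in A}\ln w_t\le r\ln(1+|A|/r). \tag{11}$$

Steps at fidelity $M$ have $w_t=1$. Let $k(u)$ count the other steps of cost greater than $u$, so that $\int_0^{\lambda_{\rm low}}k(u)\,du\le C$. By (11) and Jensen's inequality,

$$\sum_t\lambda_{e_t}\ln w_t\le\int_0^{\lambda_{\rm low}}r\ln\Big(1+\frac{k(u)}r\Big)du\le C\kappa\ln(1+1/\kappa).$$

By (4), Lemma 3 applies with $V=\mathrm{OPT}$. Using $1/w\ge1-\ln w$, we get

$$E\ge1-\lambda_{\max}/C-2\kappa-\kappa\ln(1+1/\kappa),$$

which proves (b). ∎

### B.4 Part (c)

Put $m=\lceil r/\delta\rceil$, $k=\lceil2/\delta\rceil$ and $\gamma=1-\delta$. Enumerate every feasible batch $Y$ of at most $m+k$ runs and every candidate cost $u$. For each pair, run (5) from $Y$ with $w\equiv1$, using only experiments of cost at most $u$. Return the best batch. This takes the stated number of evaluations.

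Let $O$ be optimal. If $|O|\le m+k$, it is enumerated, so assume otherwise.

**A calibration inside the optimum.** Choose $Y_0\subseteq O$ of size $m$ with the largest $\det Q_{Y_0}$. For $o\in O-Y_0$, Lemma 4 applied to $Y_0+o$ gives

$$1+\ell_o(Y_0)\le\frac{\det Q_{Y_0+o}}{\det Q_{Y_0}}\le\frac1{1-r/(m+1)}\le\frac1\gamma. \tag{12}$$

**An expensive run that can be spared.** Let $T$ consist of the $k$ most expensive runs of $O-Y_0$. Start from $O-T$ and restore runs of $T$, each time choosing the largest gain. When $j$ runs are missing, (4) and (12) show that the next step closes at least a fraction $\gamma/j$ of the gap to $f(O)$. The last missing run $y$ therefore satisfies

$$f(O)-f(O-y)\le f(O)\prod_{j=2}^k\Big(1-\frac\gamma j\Big)\le f(O)\Big(\frac2{k+1}\Big)^\gamma\le\tfrac32\,\delta f(O).$$

The last step uses $\delta^{1-\delta}\le\mathrm e^{1/\mathrm e}\delta$.

**The greedy completion.** Consider $Y=Y_0+T-y$ and $u=\lambda_y$, and put $O'=O-Y_0-T$. Every run of $O'$ costs at most $u$. All allowed experiments fit while $\lambda(S)\le C-u$, and these steps spend at least $C-u-\lambda(Y)\ge\lambda(O')$.

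For $S\supseteq Y$, we have $f(O-y)\le f(S+O')$. By (4) and (12), Lemma 3 applies to $O'$ with $V=f(O-y)$, $C'=\lambda(O')$ and constant weight $1/\gamma$. Thus

$$f(S)\ge(1-\mathrm e^{-\gamma})\big(1-\tfrac32\delta\big)\mathrm{OPT}\ge(1-1/\mathrm e-2\delta)\,\mathrm{OPT}.\qquad∎$$

### B.5 Proof of Corollary 1

We may assume $\alpha>0$. Put $f'(S)=I(\theta;x_S\mid s)$. Inequality (9) holds given each value of $s$ and is linear in the objective, so it holds for $f'$. The rest of Section B.2 gives $f'(S)\ge\alpha f'(O)$ for every feasible $O$. By the chain rule,

$$f(S)\ge f'(S)-H(s\mid\theta),\qquad f'(O)\ge f(O)-I(s;\theta).$$

Combine these inequalities, using $\alpha\le1$ and $H(s\mid\theta)+I(s;\theta)=H(s)$. ∎

## C Proof of Theorem 3

We use the entropy form of the geometric Brascamp–Lieb inequality [22, 23]. Let $P_W$ denote orthogonal projection onto $W$, and suppose $\sum_ja_jP_{W_j}=I$ with $a_j>0$. Then every random vector $u$ with finite second moment and finite differential entropy satisfies

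$$\mathsf h(u)\le\sum_ja_j\,\mathsf h(P_{W_j}u).$$

**Lemma 5.** *In a direct model, put $c_i=1-\|B_iQ_S^{-1}B_i^\top\|$ for $i\in S$. Then*

$$\sum_{i\in S}c_i\,f(i\mid S-i)\le f(S),\qquad\sum_{i\in S}c_i\ge|S|-r.$$

*Proof.* The second claim follows from $\sum_i\operatorname{tr}(B_iQ_S^{-1}B_i^\top)\le r$.

For the first, suppose initially that all runs have lower fidelity. Stack them, and put $K=I+BB^\top$ and $u=K^{-1/2}x_S$. Then $u$ is a function of $\theta$ plus independent standard normal noise. For a subspace $W$, define

$$J(W)=I(\theta;P_Wu)=\mathsf h(P_Wu)-\tfrac12\dim W\,\ln(2\pi\mathrm e).$$

Let $E_i$ consist of the columns of the identity that belong to run $i$, and let $V_i$ be the range of $K^{-1/2}E_i$. Observing $x_{S-i}$ is equivalent to observing $P_{V_i^\perp}u$, so $f(S-i)=J(V_i^\perp)$.

We have $E_i^\top K^{-1}E_i=I-B_iQ_S^{-1}B_i^\top\succeq c_iI$, with $c_i>0$. Hence

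$$\sum_ic_iP_{V_i}\preceq\sum_iK^{-1/2}E_iE_i^\top K^{-1/2}=K^{-1}\preceq I.$$

Diagonalize the remainder to add weighted lines $V_j$ until $\sum_jc_jP_{V_j}=I$. Let $c=\sum_jc_j\ge1$, summed over the enlarged family. Then $\sum_jc_jP_{V_j^\perp}=(c-1)I$, and we claim

$$(c-1)f(S)\le\sum_jc_jJ(V_j^\perp).$$

This is trivial if $c=1$. If $c>1$, it is the Brascamp–Lieb inequality, where the dimension terms cancel by taking traces. Rearranging gives $\sum_jc_j\big(f(S)-J(V_j^\perp)\big)\le f(S)$. The terms of the added lines are nonnegative and can be dropped.

In general, let $F\subseteq S$ contain the runs at fidelity $M$, for which $c_i=1$. Conditioning on $x_F$ changes only the law of $\theta$. By the preceding argument, the other runs contribute at most $f(S)-f(F)$. Each run $i\in F$ is independent of all other runs given $\theta$, so $f(i\mid S-i)\le f(i\mid F_{<i})$. These terms sum to at most $f(F)$. ∎

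We now prove the theorem. By (11) and Jensen's inequality, the $n$ greedy steps have exponent

$$E=\frac1n\sum_t\frac1{w_t}\ge\exp\Big(-\frac1n\sum_t\ln w_t\Big)\ge(1+1/\kappa)^{-\kappa}.$$

By Lemma 3, the resulting $n+2r$ runs have value at least $(1-\mathrm e^{-E})\mathrm{OPT}$. By Lemma 5, a deletion from $k$ runs loses at most a fraction $1/(k-r)$. All the deletions together retain at least the fraction

$$\prod_{k=n+1}^{n+2r}\Big(1-\frac1{k-r}\Big)=\frac{n-r}{n+r}=\frac{1-\kappa}{1+\kappa}.$$

Finally, $(1+1/\kappa)^\kappa\le2$ for $\kappa\le1$, and $(1-\mathrm e^{-1/2})/2>0.19$. ∎

## D Proof of Theorem 4

In all three constructions the model has a polynomial-size description, and $f$ can be computed to any polynomial number of bits in polynomial time.

### D.1 Part (a)

This part is known [2]. Let $\theta$ consist of independent fair bits, and let each real experiment reveal a subset of them. Maximizing $f$ is then maximum coverage, for which the ratio $1-1/\mathrm e+\delta$ is NP-hard [24]. ∎

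### D.2 Part (b)

Given distinct integers $t_1,\dots,t_N$, a target $T$ and $2\le n\le N$, it is NP-hard to decide whether exactly $n$ of the integers sum to $T$. To see this, encode the triples of an exact cover instance as zero-one digit strings in base $N+1$. Put

$$a_i=t_i^{n-1},\qquad b_i=\big(1,t_i,\dots,t_i^{n-2},\,t_i^n-Tt_i^{n-1}\big)\in\mathbb Z^n.$$

For a set $A$ of $n$ indices, the matrix $B_A$ with rows $b_i$ has determinant $\sum_{i\in A}t_i-T$ times a nonzero Vandermonde determinant.

Take $\theta\sim\mathcal N(0,1)$ and experiments $x_i=La_i\theta+L'b_i^\top\eta+z$. Then

$$f(S)=\tfrac12\ln\Big(1+L^2\min_v\big\{|a_S-B_Sv|^2+|v|^2/L'^2\big\}\Big).$$

Suppose some set $A$ has sum $T$. Then $B_A$ is singular, while $[B_A\ a_A]$ has rank $n$. So $a_A$ lies outside the range of $B_A$. Its squared distance to that range is a ratio of integer Gram determinants, and is at least $2^{-p}$ for a polynomial $p$ in the input length.

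Suppose no such set exists. The support of any feasible $S$ lies in a set $A$ with $B_A$ invertible. The vector $v=B_A^{-1}a_A$ satisfies $B_Sv=a_S$. By Cramer's rule $|v|^2\le2^p$, after enlarging $p$.

Choose $L=2^p$ and $L'=2^{2p+N+2}$. Then $\mathrm{OPT}\ge\frac12\ln2$ in the first case, and $\mathrm{OPT}\le2^{-2N-5}$ in the second. A $2^{-N}$-approximation separates the two cases. ∎

### D.3 Part (c)

The Small-Set Expansion Hypothesis [25] implies the following. For every $\zeta>0$, given a $D$-regular graph and an integer $k\ge2$, it is NP-hard to distinguish two cases, where $n=kD/2$:

- **Yes:** some $k$ vertices span at least $(1-\zeta)n$ edges.
- **No:** every $k$ vertices span at most $\zeta n$ edges.

Fix a small rational $\beta\in(0,1)$. Replicate all edges equally so that $n$, $r=\kappa n$ and $q=\beta D$ are integers. Give each vertex a block of $q$ coordinates. To the edge numbered $i$, assign the vector $b_i$ that equals $(1,i,\dots,i^{q-1})$ in the blocks of both endpoints and is zero elsewhere. The *nullity* of an edge set is its size minus the rank of its vectors.

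**The nullity gap.** In the Yes case, the spanned edges number between $(1-\zeta)n$ and $n$. Their rank is at most $qk=2\beta n$, so their nullity is at least $(1-\zeta-2\beta)n$.

In the No case, take at most $n$ edges. Repeatedly delete the edges at any vertex that has at most $q$ remaining edges. By Vandermonde independence, every linear dependency has coefficient zero on the deleted edges. The remaining edges touch at most $2n/q=k/\beta$ vertices. Split these vertices into at most $4/\beta$ groups of size at most $\lfloor k/2\rfloor$. Any one or two groups span at most $\zeta n$ edges. Hence at most $8\zeta n/\beta^2$ edges remain, and this bounds the nullity.

**Projection to dimension $r$.** Let $\Pi$ have $r$ rows and entries $\Pi_{ij}=X^{ij}$. Suppose $W$ consists of $d\le r$ independent edge vectors. The determinant of the first $d$ rows of $\Pi W$ is an integer polynomial in $X$.

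This polynomial is nonzero. After column operations, the columns of $W$ have their last nonzero entries in distinct rows $j_1<\dots<j_d$. Entry $(i,l)$ then has degree $ij_l$, and the diagonal term of the determinant has strictly the largest degree.

The coefficients have polynomial bit length, uniformly over $W$. So one integer $X$ of polynomial bit length exceeds all the roots. For this $X$, the projection sends every edge set of rank $d$ to one of rank $\min(d,r)$. The Yes bound is preserved. In the No case, the nullity is now at most $\max\{8\zeta/\beta^2,\,1-\kappa\}\,n$.

**The experiments.** Let the $\theta_i$ be independent standard normal variables, and define

$$x_i=L\theta_i+L^2(\Pi b_i)^\top\eta+z.$$

Let $A$ be the support of a feasible batch $S$. Let $\mu_j$ be the eigenvalues of the Gram matrix of its projected vectors, and let $\operatorname{null}(A)$ be their nullity. Running every member of $A$ exactly $u$ times gives information

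$$\tfrac12\sum_j\ln\Big(1+\frac{L^2}{1/u+L^4\mu_j}\Big).$$

The value $f(S)$ lies between the values at $u=1$ and $u=n$. The nonzero $\mu_j$ have a positive integer product, so each is at least $2^{-p}$ for a polynomial $p$. Choose $L$ of polynomial bit length with $L^2\ge2^p$ and $\zeta\ln L\ge\ln(n+1)$. Then

$$\operatorname{null}(A)\ln L\le f(S)\le\big(\operatorname{null}(A)+\zeta n\big)\ln L.$$

The ratio of the No bound to the Yes bound is

$$\frac{\max\{8\zeta/\beta^2,\,1-\kappa\}+\zeta}{1-\zeta-2\beta}.$$

Choosing first $\beta$ and then $\zeta$ small makes this less than $1-\kappa+\delta$. ∎

## E Limitations

- **The model class.** Our results replace $\epsilon$-submodularity by Definition 1, and neither hypothesis contains the other. They do not cover simulators whose neural weights are perturbed nonlinearly, or whose graphs are resampled at each run as in the implementation of [1]. Loadings that depend on the sample also need an exciting batch and a sufficiently large budget.
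- **Evaluation of the objective.** We count exact evaluations of mutual information over a finite candidate set. We do not analyze Monte Carlo error, and we report no experiments.
- **Enumeration.** Theorem 2(c) uses polynomially many evaluations only when $r$ and $\delta$ are fixed.
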